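# Rank-One Code Recovery for Radar STAP via Two Cubic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short, self-contained proof of the two main theorems of De Maio, De Nicola, Huang, Palomar, Zhang, and Farina on code design for radar space-time adaptive processing (STAP). The theorems convert an optimal solution of a semidefinite program (SDP) into a rank-one optimal solution, provided that the given solution has rank at least three, or has rank two and satisfies one of the inequality constraints strictly. We treat both cases by one argument, which uses no duality, no rank-one decomposition theorem, and no topology beyond the intermediate value theorem. Its key step is that a singular traceless Hermitian form in three variables vanishes on all the real combinations of some orthonormal basis. For a code of length $N$, the recovery takes $O(N^3)$ operations of exact real arithmetic, including square roots, and the solution of at most two cubic equations.

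**Index Terms**—Joint numerical range, nonconvex quadratic optimization, rank-one recovery, semidefinite programming relaxation, space-time adaptive processing (STAP).

## I. INTRODUCTION

Semidefinite relaxation has become a standard tool in radar waveform design, where energy, accuracy, and similarity requirements all lead to quadratic constraints on the transmitted code. The relaxed problem is convex, but its solution is a matrix. A code can be read from that matrix directly only when its rank is one.

In [1], the authors consider temporal processing, which involves three constraints, and recover a code through the decomposition of [2], a complex counterpart of [3]. In [4], they address STAP, which adds a fourth constraint. The main results of [4], Theorems I and II, provide a rank-one optimal solution in polynomial time unless the relaxed solution has rank two and all its constraints are tight. The proofs combine SDP duality with [2] and with the four-matrix decomposition of Ai, Huang, and Zhang [5], which carries most of the difficulty. The remaining case is characterized in [6], again with the help of [2] and [5].

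Behind the four-matrix decomposition lies a classical fact: the joint numerical range of three Hermitian matrices of size at least three is convex. It is due to Au-Yeung and Poon [7]; see also [8] for a closely related result, and [9], [10] for other approaches. These works establish existence through topological or extremal arguments, whereas the theorems of [4] also require an algorithm. Besides [5], the closest constructive work known to us is that of Damm and Faßbender [11]. They find a common zero of two traceless real forms in at least three variables through a case analysis and a quartic equation. For three traceless Hermitian forms, they appeal to the convexity theorem.

In this paper, we prove Theorems I and II of [4] from first principles. Both reduce to finding a common zero of three traceless Hermitian forms in three variables. One elementary lemma, applied twice, solves this problem. The first application removes one form and makes the problem real. The second removes another form and leaves a scalar quadratic equation.

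Several ingredients are borrowed. Passing to a singular member of a pencil is the classical way to intersect two conics [12, ch. 11]. Restricting to the range of an SDP solution, treating slacks as additional variables, and perturbing within that range are standard in rank reduction [10], [13]. The final sign-change argument appears in [3] and [11]. To our knowledge, the new elements are the use of a singular member to pass from three Hermitian forms to two real ones, and the resulting proof as a whole.

Section II states the design problem. Section III presents the results and the algorithm. Section IV discusses the computational cost and compares the argument with earlier ones, and Section V concludes. The complete proof of the two theorems consists of Appendices A–C.

### A. Notation

Vectors and matrices are written in bold lower case and bold upper case. The symbols $(\cdot)^T$, $(\cdot)^\dagger$, and $(\cdot)^*$ denote transpose, conjugate transpose, and conjugate. We write $j=\sqrt{-1}$, $\Re(\cdot)$ and $\Im(\cdot)$ for entrywise real and imaginary parts, $\mathbf I$ for the identity, and $\mathbf e_k$ for its $k$th column. The relation $\mathbf C\succeq\mathbf 0$ means that $\mathbf C$ is Hermitian positive semidefinite. A matrix is *traceless* if its trace is zero. A *common zero* of Hermitian matrices $\mathbf A_i$ is a **nonzero** vector $\mathbf x$ such that $\mathbf x^\dagger\mathbf A_i\mathbf x=0$ for every $i$.

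## II. SYSTEM MODEL AND PROBLEM FORMULATION

In the model of [4], the radar transmits $N$ pulses weighted by a unit-norm code $\mathbf c\in\mathbb C^N$. The disturbance covariance and the steering vectors determine three Hermitian matrices $\mathbf R$, $\mathbf R_t$, and $\mathbf R_s$. The output signal-to-interference-plus-noise ratio is proportional to $\mathbf c^\dagger\mathbf R\mathbf c$. The temporal and spatial Doppler Cramér–Rao bounds are inversely proportional to $\mathbf c^\dagger\mathbf R_t\mathbf c$ and $\mathbf c^\dagger\mathbf R_s\mathbf c$. Given a unit-norm reference code $\mathbf c_0$ and $0<\epsilon<2$, the design problem is

$$
\text{QP}\ \begin{cases}
\underset{\mathbf c}{\text{maximize}} & \mathbf c^\dagger\mathbf R\mathbf c\\
\text{subject to} & \mathbf c^\dagger\mathbf c=1,\quad \|\mathbf c-\mathbf c_0\|^2\le\epsilon\\
& \mathbf c^\dagger\mathbf R_t\mathbf c\ge\delta_t,\quad \mathbf c^\dagger\mathbf R_s\mathbf c\ge\delta_s .
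\end{cases}
\tag{1}
$$

Let $\mathbf C_0=\mathbf c_0\mathbf c_0^\dagger$ and $\delta_\epsilon=(1-\epsilon/2)^2$, and put

$$
\mathbf B_1=\mathbf R_t-\delta_t\mathbf I,\qquad
\mathbf B_2=\mathbf R_s-\delta_s\mathbf I,\qquad
\mathbf B_3=\mathbf C_0-\delta_\epsilon\mathbf I .
$$

The relaxed enlarged quadratic problem (REQP) of [4, eq. (13)] can then be written as

$$
\text{REQP}\ \begin{cases}
\underset{\mathbf C}{\text{maximize}} & \operatorname{tr}(\mathbf C\mathbf R)\\
\text{subject to} & \operatorname{tr}(\mathbf C)=1,\quad \mathbf C\succeq\mathbf 0\\
& \operatorname{tr}(\mathbf C\mathbf B_i)\ge0,\quad i=1,2,3 .
\end{cases}
\tag{2}
$$

As observed in [4], a rank-one optimal solution of (2) solves (1). For a unit vector, the similarity constraint reads $\Re(\mathbf c^\dagger\mathbf c_0)\ge\sqrt{\delta_\epsilon}$, so every feasible code gives a feasible matrix $\mathbf c\mathbf c^\dagger$. Conversely, if $\mathbf c\mathbf c^\dagger$ is feasible for (2), then $\mathbf c\,e^{j\arg(\mathbf c^\dagger\mathbf c_0)}$ is feasible for (1) and has the same objective value.

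From now on, $\mathbf R,\mathbf B_1,\mathbf B_2,\mathbf B_3$ may be arbitrary Hermitian matrices, and strict feasibility is not assumed. As in [4], an optimal solution $\bar{\mathbf C}$ of (2) is taken as given, and cost is measured by counting operations. By an *operation* we mean an exact arithmetic operation, comparison, or square root on real numbers. Cubic equations, which have closed-form solutions, are counted separately.

## III. SOLUTION TO THE OPTIMIZATION PROBLEM

We begin with a normal form for one member of a pair of $3\times3$ matrices.

*Lemma I:* Let $\mathbf A,\mathbf B$ be traceless Hermitian $3\times3$ matrices, and let $|\omega|=1$. With $O(1)$ operations and at most one cubic equation, one can find a pair $\mathbf A',\mathbf B'$ with the same real linear span as $\mathbf A,\mathbf B$, a unitary matrix $\mathbf U$, and $\lambda\ge0$ such that

$$
(\mathbf U\mathbf y)^\dagger\mathbf A'(\mathbf U\mathbf y)=2\lambda\,\Re(\omega\,y_1^*y_2)\qquad\text{for all }\mathbf y\in\mathbb C^3 .
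\tag{3}
$$

If $\mathbf A,\mathbf B$ are real and $\omega=1$, then $\mathbf U$ can be taken real.

*Proof:* See Appendix A.

For $\omega=j$, the form (3) vanishes on all of $\mathbb R^3$. For $\omega=1$, it vanishes on two coordinate planes. Using these two facts in succession gives the following proposition. Its existence part is known [7], [11, Proposition 13(a)], but we do not rely on that.

**Proposition I:** Let $n\ge3$. Any three traceless Hermitian $n\times n$ matrices have a common zero. One can be found with $O(n^3)$ operations and at most two cubic equations.

*Proof:* See Appendix B.

We can now state the two theorems of [4], with their original numbering and an explicit cost. Denote the *slacks* of $\bar{\mathbf C}$ by

$$
\sigma_i=\operatorname{tr}(\bar{\mathbf C}\mathbf B_i)\ge0,\qquad i=1,2,3 .
$$

**Theorem I:** If $\bar{\mathbf C}$ is optimal for REQP and $\operatorname{rank}(\bar{\mathbf C})\ge3$, then a rank-one optimal solution can be computed from $\bar{\mathbf C}$ with $O(N^3)$ operations and at most two cubic equations.

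**Theorem II:** The same conclusion holds if $\bar{\mathbf C}$ is optimal for REQP, $\operatorname{rank}(\bar{\mathbf C})=2$, and some slack is positive, that is, $\operatorname{tr}(\bar{\mathbf C}\mathbf R_t)>\delta_t$, $\operatorname{tr}(\bar{\mathbf C}\mathbf R_s)>\delta_s$, or $\operatorname{tr}(\bar{\mathbf C}\mathbf C_0)>\delta_\epsilon$.

*Proof of Theorems I and II:* See Appendix C.

The theorems share a proof because a positive slack supplies one extra dimension. Together, their hypotheses say exactly that the matrices built in Algorithm 1 have size at least three.

---

**Algorithm 1: Rank-One Recovery**

**Input:** $\mathbf B_1,\mathbf B_2,\mathbf B_3$, and $\bar{\mathbf C}$ as in Theorem I or II.

**Output:** $\mathbf c$ such that $\mathbf c\mathbf c^\dagger$ is optimal for REQP.

1. Factor $\bar{\mathbf C}=\mathbf V\mathbf V^\dagger$, where $\mathbf V$ has $r=\operatorname{rank}(\bar{\mathbf C})$ columns.
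2. Set $\mathbf A_i=\mathbf V^\dagger\mathbf B_i\mathbf V$ for $i=1,2,3$. If some slack is positive, enlarge each $\mathbf A_i$ by one diagonal entry equal to $-\sigma_i$.
3. Find a common zero of $\mathbf A_1,\mathbf A_2,\mathbf A_3$ by Proposition I, and let $\mathbf v$ consist of its first $r$ entries.
4. Return $\mathbf c=\mathbf V\mathbf v/\|\mathbf V\mathbf v\|$.

---

For rank at least three, the code constructed in [4] also reproduces the three constraint values of $\bar{\mathbf C}$. To obtain this here, first replace each $\mathbf B_i$ by $\mathbf B_i-\sigma_i\mathbf I$. The feasible set can only shrink, $\bar{\mathbf C}$ remains optimal, and all slacks become zero. By (7) below, the output then meets the new constraints with equality.

Like [4], we make no optimality claim for rank two with all slacks zero. A necessary and sufficient test covering that case, under Slater conditions, is given in [6].

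## IV. ANALYSIS OF THE PROCEDURE

### A. Computational Complexity

Step 1 of Algorithm 1 is a Cholesky factorization with pivoting, and Step 2 consists of matrix products. Both take $O(N^3)$ operations. Step 3 is covered by Proposition I with $n\le N+1$. The total matches the $O(N^3)$ count reported in [4]. As there, this is an operation count and not a statement about rounding errors.

The use of cubic equations is not an artifact of our method.

**Proposition II:** There are three traceless symmetric $3\times3$ integer matrices with no common zero in $\mathbb C^3$ whose real and imaginary parts can be obtained from the rationals by arithmetic operations and square roots.

*Proof:* See Appendix D.

Applied to the identity matrix, with these three matrices and $\mathbf I$ as constraints, the decomposition of [5] used in [4] must return such a common zero. Hence that decomposition also has to go beyond square roots. Proposition II plays no part in the proof of the theorems.

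### B. Comparison With Earlier Proofs

Table I shows what replaces each ingredient of the proof in [4].

**TABLE I. Ingredients of the two proofs**

| Task | In [4] | Here |
|---|---|---|
| Rank at least three | Four-matrix decomposition theorem [5] | Three linear equations per dimension removed, then Lemma I twice |
| Rank two with a slack | Two-matrix decomposition theorem [2] and a separate selection argument | The same argument, with one more diagonal entry |
| Optimality | Strict feasibility, strong duality, complementary slackness | One feasible perturbation of $\bar{\mathbf C}$ |

Compared with the existence proofs [7]–[10], ours needs no separation theorem, deformation argument, or topological invariant, and it produces the vector explicitly. Its only tools are elementary linear algebra, the spectral theorem for $3\times3$ matrices, and the intermediate value theorem for polynomials of degree at most three. Step 3 of Appendix B also replaces, for $n=3$, the case analysis and the quartic equation of [11, Proposition 5(a)].

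## V. CONCLUSION

We have given an elementary constructive proof of the two rank-one recovery theorems of [4]. The relaxed solution defines three traceless forms in at least three variables whenever its rank is at least three, or equals two with a positive slack. Linear equations reduce the number of variables to three. Two cubic equations and a quadratic one then yield a common zero, and a perturbation shows that the corresponding code is optimal.

A natural topic for further work is the behavior of Algorithm 1 in finite precision, where the rank and the slacks must be decided by thresholds.

## APPENDIX

### A. Proof of Lemma I

*Proof:* If $\det\mathbf B=0$, let $(\mathbf A',\mathbf B')=(\mathbf B,\mathbf A)$. Otherwise $\det(\mathbf A+t\mathbf B)$ is a real polynomial of degree three in $t$. Take a real root $t$ and let $(\mathbf A',\mathbf B')=(\mathbf A+t\mathbf B,\mathbf B)$.

In both cases $\mathbf A'$ is singular and traceless, so its eigenvalues are $\lambda,-\lambda,0$, with $\lambda=\sqrt{\operatorname{tr}(\mathbf A'^2)/2}$. Let $\mathbf w_1,\mathbf w_2,\mathbf w_3$ be corresponding orthonormal eigenvectors. They are found by solving linear systems, and can be taken real if $\mathbf A'$ is real. The matrix

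$$
\mathbf U=\left[\frac{\mathbf w_1+\mathbf w_2}{\sqrt2},\ \ \omega\,\frac{\mathbf w_1-\mathbf w_2}{\sqrt2},\ \ \mathbf w_3\right]
$$

is unitary, and

$$
(\mathbf U\mathbf y)^\dagger\mathbf A'(\mathbf U\mathbf y)
=\frac\lambda2\left(|y_1+\omega y_2|^2-|y_1-\omega y_2|^2\right)
=2\lambda\,\Re(\omega\,y_1^*y_2).\qquad\blacksquare
$$

### B. Proof of Proposition I

*Proof:* Call the matrices $\mathbf A_1,\mathbf A_2,\mathbf A_3$. Replacing a pair by another pair with the same real span preserves both tracelessness and the common zeros. We therefore keep the same names after each use of Lemma I.

*Step 1: Reduction to $n=3$.* Suppose $n>3$. For a unit vector $\mathbf z\in\mathbb C^{n-1}$, write

$$
\mathbf A_i=\begin{bmatrix}\mathbf F_i&\mathbf a_i\\ \mathbf a_i^\dagger&\alpha_i\end{bmatrix},\qquad
\mathbf T=\begin{bmatrix}\mathbf I\\ \mathbf z^\dagger\end{bmatrix}\in\mathbb C^{n\times(n-1)} .
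$$

Then

$$
\mathbf T^\dagger\mathbf A_i\mathbf T=\mathbf F_i+\mathbf a_i\mathbf z^\dagger+\mathbf z\mathbf a_i^\dagger+\alpha_i\mathbf z\mathbf z^\dagger .
\tag{4}
$$

Since $\operatorname{tr}(\mathbf F_i)+\alpha_i=0$, the trace of (4) is $2\Re(\mathbf z^\dagger\mathbf a_i)$. Choose $\mathbf z$ so that these three traces vanish. This is possible because they form three homogeneous linear equations in $2(n-1)>3$ real unknowns.

As $\mathbf T$ is injective, it maps a common zero of the smaller matrices (4) to a common zero of the $\mathbf A_i$. Each such reduction takes $O(n^2)$ operations, and $n-3$ of them bring the size to three.

*Step 2: From three complex forms to two real forms.* Apply Lemma I to $(\mathbf A_1,\mathbf A_2)$ with $\omega=j$. For every **real** $\mathbf y\in\mathbb R^3$,

$$
(\mathbf U\mathbf y)^\dagger\mathbf A_1(\mathbf U\mathbf y)=0,\qquad
(\mathbf U\mathbf y)^\dagger\mathbf A_i(\mathbf U\mathbf y)=\mathbf y^T\mathbf S_i\mathbf y,\quad i=2,3,
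$$

where $\mathbf S_i=\Re(\mathbf U^\dagger\mathbf A_i\mathbf U)$ is real, symmetric, and traceless. It remains to find a real common zero of $\mathbf S_2,\mathbf S_3$.

*Step 3: From two real forms to one quadratic equation.* Apply Lemma I to $(\mathbf S_2,\mathbf S_3)$ with $\omega=1$. This gives a real orthogonal $\mathbf Q$ and a number $\mu$ such that

$$
(\mathbf Q\mathbf u)^T\mathbf S_2(\mathbf Q\mathbf u)=2\mu\,u_1u_2\qquad\text{for all }\mathbf u\in\mathbb R^3 .
\tag{5}
$$

The matrix $\mathbf G=\mathbf Q^T\mathbf S_3\mathbf Q$ is traceless, so its diagonal entries satisfy $g_{11}g_{33}+g_{22}g_{33}=-g_{33}^2\le0$. Hence $g_{kk}g_{33}\le0$ for some $k\in\{1,2\}$.

On the segment $\mathbf u=(1-s)\mathbf e_k+s\mathbf e_3$, $0\le s\le1$, we have $\mathbf u\ne\mathbf 0$, and (5) vanishes. Moreover, $\mathbf u^T\mathbf G\mathbf u$ is a polynomial in $s$ of degree at most two, with end values $g_{kk}$ and $g_{33}$. It therefore has a root in $[0,1]$. At that root, $\mathbf U\mathbf Q\mathbf u$ is a common zero of $\mathbf A_1,\mathbf A_2,\mathbf A_3$. $\blacksquare$

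### C. Proof of Theorems I and II

*Proof:* Write $\bar{\mathbf C}=\mathbf V\mathbf V^\dagger$, where the $r$ columns of $\mathbf V$ are linearly independent. Then $\operatorname{tr}(\mathbf V^\dagger\mathbf B_i\mathbf V)=\sigma_i$. Define

$$
\mathbf A_i=\mathbf V^\dagger\mathbf B_i\mathbf V\ \ \text{if all slacks are zero},\qquad
\mathbf A_i=\begin{bmatrix}\mathbf V^\dagger\mathbf B_i\mathbf V&\mathbf 0\\ \mathbf 0&-\sigma_i\end{bmatrix}\ \ \text{otherwise}.
$$

These matrices are Hermitian and traceless. Under the hypothesis of either theorem, their size is at least three, so Proposition I provides a common zero. Let $\mathbf v$ consist of its first $r$ entries, and let $\xi$ be the remaining entry, with $\xi=0$ if there is none. Then

$$
(\mathbf V\mathbf v)^\dagger\mathbf B_i(\mathbf V\mathbf v)=|\xi|^2\sigma_i,\qquad i=1,2,3 .
\tag{6}
$$

*Feasibility.* If $\mathbf v$ were zero, then $\xi\ne0$, so some slack would be positive, contradicting (6). Thus $\mathbf V\mathbf v\neq\mathbf 0$, and the unit vector $\mathbf c=\mathbf V\mathbf v/\|\mathbf V\mathbf v\|$ satisfies

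$$
\mathbf c^\dagger\mathbf B_i\mathbf c=\kappa\sigma_i\ge0,\qquad \kappa=|\xi|^2/\|\mathbf V\mathbf v\|^2 .
\tag{7}
$$

Hence $\mathbf c\mathbf c^\dagger$ is feasible for (2).

*Optimality.* For sufficiently small $\tau>0$, the matrix

$$
\mathbf C_\tau=(1+\tau)\bar{\mathbf C}-\tau\,\mathbf c\mathbf c^\dagger
=\mathbf V\left[(1+\tau)\mathbf I-\tau\,\frac{\mathbf v\mathbf v^\dagger}{\|\mathbf V\mathbf v\|^2}\right]\mathbf V^\dagger
$$

is positive semidefinite, has unit trace, and satisfies $\operatorname{tr}(\mathbf C_\tau\mathbf B_i)=(1+\tau-\tau\kappa)\sigma_i\ge0$. It is therefore feasible, and the optimality of $\bar{\mathbf C}$ gives

$$
0\ge\operatorname{tr}(\mathbf C_\tau\mathbf R)-\operatorname{tr}(\bar{\mathbf C}\mathbf R)
=\tau\left[\operatorname{tr}(\bar{\mathbf C}\mathbf R)-\mathbf c^\dagger\mathbf R\mathbf c\right].
$$

So $\mathbf c\mathbf c^\dagger$ is optimal. Forming $\mathbf V$, the $\mathbf A_i$, and $\mathbf c$ takes $O(N^3)$ operations, and Proposition I is used once, in size at most $N+1$. $\blacksquare$

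### D. Proof of Proposition II

*Proof:* Let

$$
\mathbf S=\begin{bmatrix}1&1&0\\1&0&1\\0&1&0\end{bmatrix}.
$$

Its characteristic polynomial $p(t)=t^3-t^2-2t+1$ has no rational root, so it is irreducible over $\mathbb Q$. Consequently, $p$ has no root in any real field $\mathbb F$ obtained from $\mathbb Q$ by finitely many quadratic extensions.

Let $\mathbf K_1,\mathbf K_2,\mathbf K_3$ be integer matrices forming a basis of the real skew-symmetric $3\times3$ matrices. The matrices $\mathbf A_i=\mathbf S\mathbf K_i-\mathbf K_i\mathbf S$ are symmetric and traceless. Suppose that they have a common zero $\mathbf x$ with real and imaginary parts in $\mathbb F^3$. Then

$$
\mathbf P=\Re(\mathbf x\mathbf x^\dagger)=\Re(\mathbf x)\Re(\mathbf x)^T+\Im(\mathbf x)\Im(\mathbf x)^T
$$

has entries in $\mathbb F$ and rank one or two, and

$$
0=\operatorname{tr}(\mathbf A_i\mathbf P)=\operatorname{tr}\big[\mathbf K_i(\mathbf P\mathbf S-\mathbf S\mathbf P)\big],\qquad i=1,2,3 .
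$$

Since $\mathbf P\mathbf S-\mathbf S\mathbf P$ is skew-symmetric, it must be zero. The range of $\mathbf P$ is thus an $\mathbf S$-invariant subspace of $\mathbb F^3$ of dimension one or two. It follows that the cubic $p$ factors over $\mathbb F$, and so has a root in $\mathbb F$, a contradiction. $\blacksquare$

## REFERENCES

[1] A. De Maio, S. De Nicola, Y. Huang, S. Zhang, and A. Farina, "Code design to optimize radar detection performance under accuracy and similarity constraints," *IEEE Trans. Signal Process.*, vol. 56, no. 11, pp. 5618–5629, 2008.

[2] Y. Huang and S. Zhang, "Complex matrix decomposition and quadratic programming," *Math. Oper. Res.*, vol. 32, no. 3, pp. 758–768, 2007.

[3] J. F. Sturm and S. Zhang, "On cones of nonnegative quadratic functions," *Math. Oper. Res.*, vol. 28, pp. 246–267, 2003.

[4] A. De Maio, S. De Nicola, Y. Huang, D. P. Palomar, S. Zhang, and A. Farina, "Code design for radar STAP via optimization theory," *IEEE Trans. Signal Process.*, vol. 58, no. 2, 2010, doi: 10.1109/TSP.2009.2032993.

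[5] W. Ai, Y. Huang, and S. Zhang, "New results on Hermitian matrix rank-one decomposition," *Math. Program.*, vol. 128, pp. 253–283, 2011.

[6] W. Ai, W. Liang, and J. Yuan, "On the tightness of an SDP relaxation for homogeneous QCQP with three real or four complex homogeneous constraints," *Math. Program.*, vol. 211, pp. 5–48, 2025.

[7] Y.-H. Au-Yeung and Y.-T. Poon, "A remark on the convexity and positive definiteness concerning Hermitian matrices," *Southeast Asian Bull. Math.*, vol. 3, pp. 85–92, 1979.

[8] S. Friedland and R. Loewy, "Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue," *Pacific J. Math.*, vol. 62, pp. 389–399, 1976.

[9] Y.-H. Au-Yeung and N.-K. Tsing, "An extension of the Hausdorff-Toeplitz theorem on the numerical range," *Proc. Amer. Math. Soc.*, vol. 89, pp. 215–218, 1983.

[10] A. Barvinok, "A remark on the rank of positive semidefinite matrices subject to affine constraints," *Discrete Comput. Geom.*, vol. 25, pp. 23–31, 2001.

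[11] T. Damm and H. Faßbender, "Simultaneous hollowisation, joint numerical range, and stabilization by noise," arXiv:1910.08813, 2019.

[12] J. Richter-Gebert, *Perspectives on Projective Geometry*. Berlin, Germany: Springer, 2011.

[13] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, pp. 339–358, 1998.
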